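\documentclass[11pt,oneside]{amsart}
\title[A sharp threshold for separation capacity]{A sharp threshold for the separation capacity of random linear reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
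\newcommand{\iu}{\mathrm{i}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\inti}[2]{[\![ #1, #2 ]\!]}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\mathrm{op}}}

\begin{document}

\begin{abstract}
A linear reservoir of dimension $N$ maps a time series of length $T+1$ to a state in $\Rbb^N$. Boutaib described the expected distortion of distances under this map. For independent Gaussian connectivity entries of variance $1/N$, he showed that it disappears when $N\to\infty$ with $T$ fixed. We determine the distortion produced by a single draw of such a reservoir, uniformly over all inputs, when $T$ grows with $N$.

If $T\sqrt{\log N/N}\to\tau$, the best and worst separation constants converge in probability to deterministic limits given by a variational problem. The limits equal $1$ only for $\tau=0$. For large $\tau$ they are $e^{\tau}$ and $\exp(-(2\tau^2)^{1/3})$ up to polynomial factors. Thus $\sqrt{N/\log N}$ is the exact horizon of undistorted separation, and we show that no other choice of variance extends it.

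We also compute the expected inverse of the Gram matrix of the reservoir, which gives an explicit high-probability separation bound for every $T\leq N-3$. Finally, we prove that expected separation stays undistorted up to the longer horizon $\sqrt N$, and we confirm its conjectured collapse as $T\to\infty$, with the sharp rate.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Linear reservoirs and separation}
In reservoir computing, a recurrent network is drawn at random and only a readout of its state is trained. A linear reservoir with connectivity matrix $W\in\Rbb^{N\times N}$ and pre-processing vector $u=(1,\ldots,1)^\top$ sends a scalar time series $\xbf=(x_t)_{0\leq t\leq T}$ to
\[
f(\xbf,W)=\sum_{t=0}^T W^tu\,x_{T-t}.
\]
The readout sees nothing but this state. It is therefore important to know how $\|f(\xbf,W)-f(\ybf,W)\|_2$ compares with $\|\xbf-\ybf\|_2$. Boutaib \cite{Boutaib} studied this question under the name of \emph{separation capacity}.

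\subsection{Known results and their limitations}
The starting point of \cite{Boutaib} is the inequality
\begin{equation}\label{eq:Boutaib}
\lambda_{\min}(B_{T,N})\|\xbf-\ybf\|_2^2\leq \Ebb\|f(\xbf,W)-f(\ybf,W)\|_2^2\leq\lambda_{\max}(B_{T,N})\|\xbf-\ybf\|_2^2,
\end{equation}
where $B_{T,N}=(\Ebb\langle W^ku,W^lu\rangle)_{0\leq k,l\leq T}$ is the generalised matrix of moments. For i.i.d.\ centred Gaussian entries of variance $1/N$, that paper shows that $B_{T,N}/N$ tends to the identity when $N\to\infty$ with $T$ fixed. For fixed $N$, it shows that the dominance ratio $r_{T,N}=\lambda_{\max}(B_{T,N})/\tr(B_{T,N})$ has lower limit at least $1/2$ as $T\to\infty$. Its last section asks for a high-probability version of \eqref{eq:Boutaib} that is uniform over the inputs. It also asks what happens when $N$ and $T$ grow together, and whether $r_{T,N}\to1$ as $T\to\infty$.

The joint limit has since been studied for individual powers of $W$. After a lower bound by Bar et al.\ \cite{Bar}, Seleznova \cite{Seleznova} computed the expected squared Frobenius norm of $W^k$ for complex Gaussian $W$, and showed that it departs from its infinite-width value when $k$ has order $\sqrt N$. Seleznova and D\"ornemann \cite{SD} proved that the relative variance of this squared norm stays small until $k$ has order $\sqrt{N\log N}$. These results concern averages. They do not control the best or the worst linear combination of $u,Wu,\ldots,W^Tu$, which is what uniform separation requires.

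The same vectors appear in numerical linear algebra as a Krylov basis. Chen, Greenbaum and Trogdon \cite{CGT} analysed their orthogonalisation for complex Gaussian $W$ and a fixed number of steps. Ballarin, Grigoryeva and Ortega \cite{BGO} showed that their ill-conditioning at long horizons corrupts numerical estimates of memory capacity. To our knowledge, the horizon at which the ill-conditioning begins has not been identified.

\subsection{Contributions and organisation of the paper}
We remove the expectation from \eqref{eq:Boutaib} and find the optimal constants in the joint limit. Let the entries of $W$ be i.i.d.\ centred Gaussians of variance $1/N$, and suppose that $T\sqrt{\log N/N}\to\tau\in[0,\infty]$. Our main result, Theorem~\ref{thm:main}, states that
\[
\inf_{\xbf\neq\ybf}\frac{\|f(\xbf,W)-f(\ybf,W)\|_2^2}{N\|\xbf-\ybf\|_2^2}\longrightarrow\Lambda_{\min}(\tau),
\qquad
\sup_{\xbf\neq\ybf}\frac{\|f(\xbf,W)-f(\ybf,W)\|_2^2}{N\|\xbf-\ybf\|_2^2}\longrightarrow\Lambda_{\max}(\tau)
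\]
in probability. The two limits are deterministic and are given in Definition~\ref{def:profiles}. They equal $1$ at $\tau=0$ and nowhere else, and as $\tau\to\infty$
\[
\log\Lambda_{\max}(\tau)=\tau+O(\log\tau),\qquad \log\Lambda_{\min}(\tau)=-(2\tau^2)^{1/3}+O(\log\tau).
\]

\textbf{Section~\ref{sec:notations}} fixes the notation. In \textbf{Section~\ref{sec:typical}} we first compute the expected inverse Gram matrix and deduce a separation bound for all $T\leq N-3$ (Theorem~\ref{thm:inverse}). We then show that $N\geq C\varepsilon^{-2}T^2\log(2T/\delta)$ neurons give distortion at most $\varepsilon$ with probability $1-\delta$ (Theorem~\ref{thm:sub}). The rest of the section proves the main result and shows that no other scaling does better (Corollary~\ref{cor:scaling}). \textbf{Section~\ref{sec:expected}} returns to $B_{T,N}$. We prove that $B_{T,N}/N$ approaches the identity exactly when $T=o(\sqrt N)$, and that $r_{T,N}\to1$ for fixed $N$. \textbf{Section~\ref{sec:open}} lists what remains open.

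Several ideas in the proofs come from earlier work. Lemma~\ref{lem:arnoldi} is the known Hessenberg model of a Gaussian matrix, a relative of Trotter's tridiagonal model \cite{Trotter}; see \cite{KV,CGT}. Krishnapur and Vir\'ag \cite{KV} exploited the conditionally Gaussian structure of the associated polynomial recursion to study Ginibre eigenvalues. Sen and Vir\'ag \cite{SV} showed that the top eigenvalue of a random Toeplitz matrix is created by a few exceptional frequencies and is given by a variational problem. We follow this strategy, although our matrix is not Toeplitz and depends non-linearly on the noise. Lemmas~\ref{lem:kernels} and~\ref{lem:approx} are in the spirit of Strassen's functional law \cite{Strassen} and of small-noise approximations \cite{FW}.

\section{Notations and general remarks}\label{sec:notations}

Throughout, $T\geq1$, and $W$ has i.i.d.\ centred real Gaussian entries with standard deviation $\sigma=\rho/\sqrt N$. The \emph{Gram matrix} of the reservoir is
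\[
G_{T,N}=\frac1N\big(\langle W^ku,W^lu\rangle\big)_{0\leq k,l\leq T},
\]
so that $B_{T,N}=N\,\Ebb G_{T,N}$. For every realisation of $W$ and all $\xbf,\ybf$,
\begin{equation}\label{eq:quenched}
\lambda_{\min}(G_{T,N})\|\xbf-\ybf\|_2^2\leq \frac1N\|f(\xbf,W)-f(\ybf,W)\|_2^2\leq\lambda_{\max}(G_{T,N})\|\xbf-\ybf\|_2^2,
\end{equation}
and both constants are attained. Since $G_{T,N}$ is a principal submatrix of $G_{T+1,N}$, the largest eigenvalue is non-decreasing in $T$ and the smallest is non-increasing. We refer to this as \emph{monotonicity}. By orthogonal invariance, $u$ could be replaced by any deterministic vector of the same norm.

We write $\|\cdot\|_2$ for the Euclidean norm, $\opnorm{\cdot}$ for the operator norm and $\|\cdot\|$ for the $L^2$ norm of a function. The set $\{p,\ldots,q\}$ is denoted $\inti pq$. Coordinates in $\Cbb^n$ are numbered from $0$, and a polynomial of degree less than $n$ is identified with its vector of coefficients. The shift $S$ on $\Cbb^n$ is given by $(Sy)_0=0$ and $(Sy)_k=y_{k-1}$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$.

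We use the following case of a theorem of Tropp \cite[Theorem~2.3]{Tropp}. Let $(X_k)$ be adapted and $(V_k)$ previsible Hermitian $d\times d$ matrices with $\log\Ebb_{k-1}e^{\theta X_k}\preceq\theta^2V_k/2$ for all $\theta>0$. Then, for $t,v>0$,
\[
\Pbb\Big(\exists k:\ \lambda_{\max}\Big(\sum_{j\leq k}X_j\Big)\geq t,\ \lambda_{\max}\Big(\sum_{j\leq k}V_j\Big)\leq v\Big)\leq d\,e^{-t^2/(2v)}.
\]
Now let $A_k$ be previsible complex $d\times d$ matrices, and let each $g_k$ be a standard Gaussian variable independent of the past. Take $X_k=g_k\left(\begin{smallmatrix}0&A_k\\A_k^*&0\end{smallmatrix}\right)$ and $V_k=\diag(A_kA_k^*,A_k^*A_k)$. For $v,\ell>0$ we obtain
\begin{equation}\label{eq:Tropp}
\Pbb\Big(\exists k:\ \Big\|\sum_{j\leq k}g_jA_j\Big\|_{\mathrm{op}}\geq\sqrt{2v\ell},\ \ \sum_{j\leq k}A_jA_j^*\preceq v\Id,\ \ \sum_{j\leq k}A_j^*A_j\preceq v\Id\Big)\leq 2d\,e^{-\ell}.
\end{equation}

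\section{Typical distance distortion}\label{sec:typical}

\subsection{Generalities}
The inverse of $G_{T,N}$ is easier to handle than $G_{T,N}$ itself, because it factorises through a recursion driven by independent variables.

\begin{lemma}\label{lem:arnoldi}
There are independent random variables $g_{jk}$ and $h_k>0$, for $0\leq j\leq k\leq N-2$, with the following properties. Each $g_{jk}$ is standard Gaussian, and $h_k^2/\sigma^2$ has the $\chi^2$ law with $N-1-k$ degrees of freedom. Define polynomials by $q_0=1$ and
\begin{equation}\label{eq:rec}
h_kq_{k+1}(z)=zq_k(z)-\sigma\sum_{j=0}^kg_{jk}q_j(z).
\end{equation}
If $T\leq N-1$ and $Q$ is the upper triangular matrix with columns $q_0,\ldots,q_T$, then $G_{T,N}^{-1}=QQ^\top$.
\end{lemma}

\begin{proof}
Starting from $v_0=u/\sqrt N$, define orthonormal vectors by the Gram--Schmidt step
\begin{equation}\label{eq:GS}
Wv_k=\sigma\sum_{j\leq k}g_{jk}v_j+h_kv_{k+1}.
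\end{equation}
The vectors $v_0,\ldots,v_k$ are functions of $Wv_0,\ldots,Wv_{k-1}$. By induction and orthogonal invariance, conditionally on the latter vectors, the restriction of $W$ to $\{v_0,\ldots,v_{k-1}\}^\perp$ still has i.i.d.\ Gaussian entries of variance $\sigma^2$. Hence $Wv_k$ is conditionally a centred Gaussian vector with covariance $\sigma^2\Id$, which gives the joint law of the coefficients. Comparing \eqref{eq:rec} and \eqref{eq:GS} gives $v_k=q_k(W)v_0$. Orthonormality then reads $Q^\top G_{T,N}Q=\Id$.
\end{proof}

\begin{notation}
Put $d_k=h_0\cdots h_{k-1}$, with $d_0=1$, and let $p_k=d_kq_k$. This polynomial is monic of degree $k$. We denote by $P_n$ the $n\times n$ matrix with columns $p_0,\ldots,p_{n-1}$, so that
\begin{equation}\label{eq:factor}
G_{n-1,N}^{-1}=P_n\,\diag(d_0^{-2},\ldots,d_{n-1}^{-2})\,P_n^\top.
\end{equation}
\end{notation}

The matrix $\Ebb G_{T,N}$ is not diagonal when $T\geq2$. The expected inverse, however, is.

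\begin{theorem}\label{thm:inverse}
Let $\sigma>0$ and $T\leq N-3$. Then
\[
\Ebb\, G_{T,N}^{-1}=\diag(e_0,\ldots,e_T),\qquad e_l=\frac{(N-2)\,\sigma^{-2l}}{\prod_{j=0}^l(N-T-2+j)}.
\]
Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:guarantee}
\|f(\xbf,W)-f(\ybf,W)\|_2^2\geq\frac{\delta N}{e_0+\cdots+e_T}\,\|\xbf-\ybf\|_2^2\quad\text{for all }\xbf,\ybf.
\end{equation}
If $\rho\leq1$ and $\Pi_{T,N}=\rho^{2T}\prod_{k=1}^T(1-k/N)$, then with probability at least $1-2\delta$,
\begin{equation}\label{eq:twosided}
\delta N^{-3}\,\Pi_{T,N}\leq\lambda_{\min}(G_{T,N})\leq\delta^{-1}\,\Pi_{T,N}.
\end{equation}
\end{theorem}

\begin{proof}
For $k\leq N-4$ we have $\Ebb h_k^{-2}=\sigma^{-2}/(N-3-k)$. By independence, $q_0,\ldots,q_T$ therefore have square integrable coefficients. Let $F_k=\Ebb\sum_{j\leq k}q_j(z)q_j(w)$, with $F_{-1}=0$, and put $y=zw/\sigma^2$. The coefficient of $z^lw^m$ in $F_T$ is the $(l,m)$ entry of $\Ebb G_{T,N}^{-1}$.

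The variables $h_k,g_{0k},\ldots,g_{kk}$ are independent of $q_0,\ldots,q_k$, so \eqref{eq:rec} gives
\[
(N-3-k)(F_{k+1}-F_k)=y(F_k-F_{k-1})+F_k.
\]
Equivalently, $(N-2-k)F_k-yF_{k-1}$ does not depend on $k$. Its value at $k=0$ is $N-2$. Iterating $F_k=(N-2+yF_{k-1})/(N-2-k)$ yields $F_T=\sum_le_l(zw)^l$, which is the formula. Markov's inequality applied to $\tr(G_{T,N}^{-1})\geq1/\lambda_{\min}(G_{T,N})$ gives \eqref{eq:guarantee}.

If $\rho\leq1$, then $e_l/e_{l-1}=\sigma^{-2}/(N-T-2+l)\geq1$. Moreover
\[
e_T\,\Pi_{T,N}=\frac{(N-1)(N-2)}{(N-T-1)(N-T-2)}\leq N^2.
\]
Thus $\sum_le_l\leq N^3/\Pi_{T,N}$, which gives the lower bound in \eqref{eq:twosided}. Finally, $p_T^\top G_{T,N}\,p_T=d_T^2$ and $\|p_T\|_2\geq1$. Hence $\lambda_{\min}(G_{T,N})\leq d_T^2$, and the upper bound follows from $\Ebb d_T^2=\Pi_{T,N}$.
\end{proof}

\begin{remark}
Let $\rho=1$. By \eqref{eq:twosided}, $\log\lambda_{\min}(G_{T,N})$ is equivalent in probability to $-T^2/(2N)$ when $\sqrt{N\log N}\ll T\ll N$. It is equivalent to $-N(x+(1-x)\log(1-x))$ when $T/N\to x\in(0,1)$.
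\end{remark}

\subsection{The subcritical case}
Until Corollary~\ref{cor:scaling} we take $\rho=1$. With $w_{jr}=d_r/d_j$, the recursion \eqref{eq:rec} becomes
\begin{equation}\label{eq:monic}
p_{r+1}=zp_r+\xi_r,\qquad \xi_r=-\frac1{\sqrt N}\sum_{j\leq r}w_{jr}g_{jr}p_j,
\qquad\text{so that}\qquad p_k=z^k+\sum_{r<k}z^{k-1-r}\xi_r .
\end{equation}
Let $\Fcal_r$ be generated by all the $h_k$ and by the $g_{jk}$ with $k<r$. Then $p_0,\ldots,p_r$ are $\Fcal_r$-measurable. When we apply \eqref{eq:Tropp}, we reveal the $g_{jr}$ one at a time, in increasing order of $r$.

Fix $2\leq n\leq N$. A \emph{pattern} consists of a set $I\subset\inti0{n-1}$ and sets $J_r\subset\inti{r+1}{n-1}$, for $0\leq r\leq n-2$. We say that it has \emph{width at most $b$} if
\[
\sum_r|J_r|\leq nb\qquad\text{and}\qquad |I|\cdot\max_k|\{r:k\in J_r\}|\leq nb.
\]
Given a pattern, let $Y_r$ be the $n\times n$ matrix whose $(m,k)$ entry is the coefficient of $z^m$ in $z^{k-1-r}\xi_r$ if $(m,k)\in I\times J_r$, and is zero otherwise.

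\begin{lemma}\label{lem:pattern}
Condition on values of the $h_k$ such that $w_{jr}^2\leq2$ for $j\leq r<n$. Let $M,\ell>0$ and $\gamma=n\sqrt{\ell/N}$. For a pattern of width at most $b$,
\[
\Pbb\Big(\exists k\in\inti1{n-1}:\ \Big\|\sum_{r<k}Y_r\Big\|_{\mathrm{op}}\geq2M\gamma\sqrt{b/n},\ \ \opnorm{P_k}\leq M\Big)\leq2ne^{-\ell}.
\]
If $J_r=\emptyset$ for all $r<k_0$, then $M$ may be $\Fcal_{k_0}$-measurable.
\end{lemma}

\begin{proof}
We have $Y_r=\sum_{j\leq r}g_{jr}A_{jr}$, where
\[
A_{jr}(m,k)=-N^{-1/2}w_{jr}\,P_{r+1}(m-k+r+1,j)\,\mathbf 1_{m\in I,\,k\in J_r}
\]
and entries of $P_{r+1}$ with indices out of range are zero. Suppose that $\opnorm{P_{r+1}}\leq M$.

For fixed $k$, the matrix $(A_{jr}(m,k))_{m,j}$ is obtained from $P_{r+1}$ by deleting and relabelling rows, adding zero rows, and multiplying columns by numbers of modulus at most $\sqrt{2/N}$. Its squared norm is therefore at most $2M^2/N$. The same holds for $(A_{jr}(m,k))_{k,j}$ with $m$ fixed. Summing over $k\in J_r$, respectively over $m\in I$, we get
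\[
\sum_jA_{jr}A_{jr}^\top\preceq\frac{2M^2}N|J_r|\,\Id,\qquad
\sum_jA_{jr}^\top A_{jr}\preceq\frac{2M^2}N|I|\,\diag(\mathbf 1_{J_r}).
\]
Since $\opnorm{P_k}$ is non-decreasing in $k$, the claim is \eqref{eq:Tropp} with $v=2M^2nb/N$. For the last sentence, condition on $\Fcal_{k_0}$.
\end{proof}

The \emph{full pattern}, in which $I$ and the $J_r$ are as large as possible, has width at most $n$. For this pattern put $H_k=\Id+\sum_{r<k}Y_r$. By \eqref{eq:monic}, the first $k+1$ columns of $H_k$ are $p_0,\ldots,p_k$. Hence
\begin{equation}\label{eq:H}
\opnorm{P_k}\leq\opnorm{H_{k-1}}\qquad\text{and}\qquad H_{n-1}=P_n.
\end{equation}

\begin{theorem}\label{thm:sub}
There is an absolute constant $C$ with the following property. If $\rho=1$, $\varepsilon,\delta\in(0,1)$ and $N\geq C\varepsilon^{-2}T^2\log(2T/\delta)$, then with probability at least $1-\delta$,
\[
(1-\varepsilon)\|\xbf-\ybf\|_2^2\leq\frac1N\|f(\xbf,W)-f(\ybf,W)\|_2^2\leq(1+\varepsilon)\|\xbf-\ybf\|_2^2\quad\text{for all }\xbf,\ybf.
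\]
\end{theorem}

\begin{proof}
Take $n=T+1$ and $\ell=\log(4n/\delta)$. A large $C$ makes $\gamma/\varepsilon$ as small as we wish; in particular $n\leq\sqrt N$. A $\chi$ variable with $m$ degrees of freedom has mean in $[\sqrt{m-1},\sqrt m]$, and deviates from it by more than $\sqrt{2\ell}$ with probability at most $2e^{-\ell}$. So, outside an event of probability $\delta/2$, we have $|h_k-1|\leq3\gamma/n$ for all $k\leq n-2$. Then $|\log d_k|\leq6\gamma$ and $w_{jr}^2\leq2$.

If $k$ is the first index with $\opnorm{H_k-\Id}\geq4\gamma$, then $\opnorm{P_k}\leq2$ by \eqref{eq:H}. By Lemma~\ref{lem:pattern} with $M=2$, such an index exists with probability at most $\delta/2$. Otherwise $\opnorm{P_n-\Id}\leq4\gamma$, and \eqref{eq:factor} gives $\opnorm{G_{T,N}-\Id}=O(\gamma)$. We conclude by \eqref{eq:quenched}.
\end{proof}

\subsection{The limiting profiles}
Let $\Delta=\{(s,t):0\leq s<t\leq1\}$. A \emph{kernel} is an element $a$ of $L^2(\Delta;\Cbb)$. For $\zeta\in\Cbb$, let $\psi_a(\cdot,\zeta)$ be the unique absolutely continuous solution on $[0,1]$ of the linear Volterra equation
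\begin{equation}\label{eq:volterra}
\psi'(t)=\zeta\psi(t)-(A\psi)(t),\qquad\psi(0)=1,\qquad\text{where }(A\psi)(t)=\int_0^ta(s,t)\psi(s)\,ds.
\end{equation}
This is a continuous version of \eqref{eq:monic}, with the kernel in the role of the noise.

\begin{definition}\label{def:profiles}
For a finite sum $\varphi(t)=\sum_lc_le^{\zeta_lt}$ with distinct $\zeta_l\in\Cbb$, put $\Vcal_a\varphi=\sum_lc_l\psi_a(\cdot,\zeta_l)$. For $0\leq\tau<\infty$, define
\[
\Lambda_{\min}(\tau)=\inf_{a,\varphi}\frac{\|\varphi\|^2}{\|\Vcal_a\varphi\|^2},\qquad
\Lambda_{\max}(\tau)=\sup_{a,\varphi}\frac{\|\varphi\|^2}{\|\Vcal_a\varphi\|^2},
\]
where $\varphi\neq0$ ranges over such sums and $a$ over the kernels with $\|a\|\leq\tau/\sqrt2$. We also set $\Lambda_{\min}(\infty)=0$ and $\Lambda_{\max}(\infty)=\infty$.
\end{definition}

\begin{lemma}\label{lem:energy}
The map $\Vcal_a$ extends to a bounded operator on $L^2([0,1])$. If $\|a\|,\|\tilde a\|\leq\tau/\sqrt2$, then
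\[
e^{-\tau}\|\varphi\|^2\leq\|\Vcal_a\varphi\|^2\leq e^\tau\|\varphi\|^2\qquad\text{and}\qquad\opnorm{\Vcal_a-\Vcal_{\tilde a}}\leq e^{\tau+1}\|a-\tilde a\|.
\]
\end{lemma}

\begin{proof}
By density it is enough to treat $\varphi=\sum_lc_le^{\zeta_lt}$. Put $\Psi(t,x)=\sum_lc_le^{\zeta_lx}\psi_a(t,\zeta_l)$. With $A$ acting on the variable $t$,
\[
\partial_x\Psi=\partial_t\Psi+A\Psi,\qquad\Psi(0,x)=\varphi(x),\qquad\Psi(t,0)=\Vcal_a\varphi(t).
\]
Let $E(x)=\int_0^{1-x}|\Psi(t,x)|^2dt$. When we differentiate, the boundary terms at $t=1-x$ cancel and leave
\[
E'(x)=-|\varphi(x)|^2+2\,\mathrm{Re}\int_0^{1-x}(A\Psi)\overline\Psi\,dt.
\]
By the Cauchy--Schwarz inequality on $\{s<t\leq1-x\}$, the last integral has modulus at most $\|a\|E(x)/\sqrt2$. Hence $\big|E'+|\varphi|^2\big|\leq\tau E$. Integrating from $E(1)=0$ gives $E(0)\geq e^{-\tau}\|\varphi\|^2$ and $E(x)\leq e^\tau\|\varphi\|^2$ for all $x$. This proves the first claim.

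Define $\tilde A$ and $\tilde\Psi$ from $\tilde a$. The difference $\Phi=\Psi-\tilde\Psi$ vanishes at $t=0$ and solves the same equation with the extra source $(A-\tilde A)\tilde\Psi$. For $F(x)=\int_0^{1-x}|\Phi|^2dt$, the same computation gives
\[
-F'\leq(\tau+1)F+e^\tau\|a-\tilde a\|^2\|\varphi\|^2.
\]
As $F(1)=0$, we get $F(0)\leq e^{2\tau+1}\|a-\tilde a\|^2\|\varphi\|^2$.
\end{proof}

\begin{proposition}\label{prop:profiles}
On $[0,\infty)$, the functions $\Lambda_{\min}$ and $\Lambda_{\max}$ are positive, finite, continuous and monotone. They equal $1$ at $0$, and $\Lambda_{\min}(\tau)<1<\Lambda_{\max}(\tau)$ for $\tau>0$. For $\tau>1$ and $\mu=(2\tau^2)^{1/3}$,
\[
\frac{e^{\tau-1}-1}{\tau-1}\leq\Lambda_{\max}(\tau)\leq e^\tau,\qquad
\frac{e^{\mu-1}}\mu\leq\frac1{\Lambda_{\min}(\tau)}\leq\big(1+\mu e^{\mu/2}\big)^2.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:energy} shows that both functions lie in $[e^{-\tau},e^\tau]$. Applied to multiples of a kernel, it also gives continuity. Monotonicity is clear. Let $\tau>0$.

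\noindent\textbf{Step 1: lower bound on $\Lambda_{\max}$.} Let $0\leq\zeta<\tau/2$ and $c=\tau(\tau-2\zeta)$. Solve
\[
Y'=1+2\zeta Y-cY^2,\qquad Y(0)=0.
\]
The solution increases and stays below $\tau/c$, the positive zero of the right-hand side. The function $\psi=\sqrt{Y'}$ satisfies $\psi'=(\zeta-cY)\psi$. Thus $\psi=\psi_a(\cdot,\zeta)$ for $a(s,t)=c\psi(s)\psi(t)$, and $\|a\|=cY(1)/\sqrt2\leq\tau/\sqrt2$. Therefore
\[
\Lambda_{\max}(\tau)\geq\frac1{Y(1)}\int_0^1e^{2\zeta t}dt.
\]
For $\zeta=0$ we have $Y(1)<1$, so $\Lambda_{\max}(\tau)>1$. For $2\zeta=\tau-1$ we have $Y(1)\leq\tau/c=1$, which gives the stated bound.

\noindent\textbf{Step 2: lower bound on $1/\Lambda_{\min}$.} Let $\alpha=\tau/\sqrt2$ and solve $Y'=(1+2\alpha Y^{3/2})^{2/3}$ with $Y(0)=0$. Now $\psi=\sqrt{Y'}$ satisfies $\psi'=\alpha\sqrt Y$. Thus $\psi=\psi_a(\cdot,0)$ for $a(s,t)=-\alpha\psi(s)/\sqrt{Y(t)}$, and $\|a\|=\alpha$. Hence $1/\Lambda_{\min}(\tau)\geq Y(1)>1$. Since $Y'\geq\max(1,\mu Y)$, we also have $Y(1)\geq e^{\mu-1}/\mu$ when $\mu\geq1$.

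\noindent\textbf{Step 3: upper bound on $1/\Lambda_{\min}$.} Let $\|a\|\leq\tau/\sqrt2$ and $\psi=\psi_a(\cdot,\iu\omega)$ with $\omega\in\Rbb$. Put
\[
\alpha(t)^2=\int_0^t|a(s,t)|^2ds,\qquad Y(t)=\int_0^t|\psi|^2,\qquad\beta=\mu/2,\qquad F=|\psi|^2+\beta Y.
\]
Since $|A\psi|\leq\alpha\sqrt Y$,
\[
F'\leq2\alpha|\psi|\sqrt Y+\beta|\psi|^2\leq\Big(\frac\beta2+\sqrt{\frac{\beta^2}4+\frac{\alpha^2}\beta}\Big)F.
\]
We have $\int_0^1\alpha^2\leq\tau^2/2=2\beta^3$, so Jensen's inequality gives $\log F(1)\leq2\beta=\mu$. It follows that $|A\psi(t)|\leq\alpha(t)\sqrt{2e^\mu/\mu}$ for every $\omega$. For $\varphi=\sum_lc_le^{2\pi\iu lt}$, variation of constants gives
\[
\Vcal_a\varphi(t)=\varphi(t)-\int_0^t\sum_lc_le^{2\pi\iu l(t-r)}\big(A\psi_a(\cdot,2\pi\iu l)\big)(r)\,dr.
\]
By Minkowski's inequality and Parseval's identity, $\|\Vcal_a\varphi\|\leq(1+\tau\sqrt{e^\mu/\mu})\|\varphi\|$. Such $\varphi$ are dense, and $\tau/\sqrt\mu\leq\mu$.
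\end{proof}

\subsection{The critical case}
In the lemmas of this subsection that involve $W$, the integer $n=n_N$ satisfies
\begin{equation}\label{eq:critical}
n\sqrt{\log N/N}\longrightarrow\tau\in(0,\infty).
\end{equation}
In particular $n^2/N\to0$ and $n^2\log n/N\to\tau^2/2$. We take $\ell=3\log N$. Then $\gamma=n\sqrt{\ell/N}\leq2\tau$ for large $N$, and $n^3e^{-\ell}\to0$, which covers every union bound made with \eqref{eq:Tropp} below.

We first show that $P_n^\top$ almost commutes with short shifts.

\begin{lemma}\label{lem:apriori}
Under \eqref{eq:critical}, $\max_{k<n}|\log d_k|\to0$ in probability. Moreover, there is $K\geq1$, depending only on $\tau$, such that with high probability the matrix $L=P_n^\top$ satisfies
\begin{equation}\label{eq:good}
\opnorm L\leq K,\qquad\opnorm{L^{-1}}\leq K,\qquad\opnorm{LS^m-S^mL}\leq K\sqrt{m/n}\quad(1\leq m<n).
\end{equation}
\end{lemma}

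\begin{proof}
The variables $x_j=h_j^2-1$ are independent, with mean $-(j+1)/N$ and variance at most $2/N$. Since $n^2/N\to0$, the inequalities of Kolmogorov and Markov show that $\max_{k<n}|\sum_{j<k}x_j|$ and $\sum_{j<n}x_j^2$ tend to $0$ in probability. The first claim follows from $2\log d_k=\sum_{j<k}\log(1+x_j)$. We may now condition on the $h_k$ and use Lemma~\ref{lem:pattern}.

\noindent\textbf{The norm.} Divide $\inti0{n-2}$ into intervals of length at most $b=n/(16\gamma^2)$, whose number is bounded in terms of $\tau$. For one such interval $\inti{k_0}{k_1-1}$, take the full pattern and replace $J_r$ by $\emptyset$ for $r$ outside the interval. The result has width at most $b$. Put $M=2\max_{k\leq k_0}\opnorm{H_k}$. If $k\leq k_1$ is the first index with $\opnorm{H_k}>M$, then $\opnorm{P_k}\leq M$ by \eqref{eq:H}, while
\[
\opnorm{H_k-H_{k_0}}\geq M/2=2M\gamma\sqrt{b/n}.
\]
This has probability at most $2ne^{-\ell}$. So, with high probability, the running maximum of $\opnorm{H_k}$ at most doubles on each interval, and $\opnorm{P_n}\leq K_0(\tau)$.

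\noindent\textbf{The inverse.} Let $I$ be an interval of length at most $b=n/(4K_0\gamma)^2$, and let $J_r=I\cap\inti{r+1}{n-1}$. This pattern has width at most $b$, and $\sum_rY_r$ is the $I\times I$ block of $P_n-\Id$. By Lemma~\ref{lem:pattern} with $M=K_0$, this block has norm at most $1/2$ with high probability. Thus $P_n$ is block triangular with a bounded number of diagonal blocks, each having an inverse of norm at most $2$. Back substitution bounds $\opnorm{P_n^{-1}}$ in terms of $\tau$.

\noindent\textbf{The commutators.} Take $I=\inti0{n-1}$ and $J_r=\inti{r+1}{r+m}\cap\inti m{n-1}$. This pattern has width at most $m$. With high probability, $X=\sum_rY_r$ therefore has norm at most $2K_0\gamma\sqrt{m/n}$, simultaneously for all $m$. By \eqref{eq:monic}, the $k$-th column of $X$ is $p_k-z^mp_{k-m}$ for $k\geq m$ and is zero for $k<m$. On the other hand, the $k$-th coordinate of $(LS^m-S^mL)y$ vanishes for $k<m$, and for $k\geq m$ it equals
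\[
p_k^\top S^my-p_{k-m}^\top y=(p_k-z^mp_{k-m})^\top S^my.
\]
Hence $LS^m-S^mL=X^\top S^m$, which gives the last bound.
\end{proof}

The next lemma is deterministic. It shows that, under \eqref{eq:good}, it suffices to test $L$ on slowly modulated waves.

\begin{notation}
Let $\Theta_n=\{\pi l/n:0\leq l<2n\}$, and let $\Ecal_\Omega$ be the span of the functions $e^{\iu\pi lt}$ on $[0,1]$ with $l\in\inti{-\Omega}\Omega$. We write
\[
y(\theta,\varphi)=\big(e^{\iu\theta k}\varphi(k/n)\big)_{0\leq k<n},\qquad D_b(x)=\frac1b\sum_{m=0}^{b-1}e^{\iu mx}.
\]
Recall that $|D_b(x)|\leq\pi/(b\,\mathrm{dist}(x,2\pi\Zbb))$.
\end{notation}

\begin{lemma}\label{lem:local}
For $K\geq1$ and $\eta\in(0,1)$, there is $\Omega$ such that the following holds for all large $n$. Let $L$ be a lower triangular $n\times n$ matrix satisfying \eqref{eq:good}. Let $s_-$ and $s_+$ be the infimum and supremum of $\|Ly\|_2/\|y\|_2$ over the non-zero vectors $y=y(\theta,\varphi)$ with $\theta\in\Theta_n$ and $\varphi\in\Ecal_\Omega$. If $n'\leq(1-\eta)n$, then all singular values of the leading $n'\times n'$ block $L'$ of $L$ lie in $[s_--\eta,s_++\eta]$.
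\end{lemma}

\begin{proof}
Choose $\beta\in(0,\eta]$ and an integer $R$ with $K^3(\sqrt\beta+2/\sqrt R)\leq\eta$. Put $b=\lfloor\beta n\rfloor$ and $\Omega=\lceil4R/\beta\rceil+1$. Let $x\in\Cbb^{n'}$ be a unit vector and $s=\|L'x\|_2$. Consider the vectors
\[
x^+=(x,0),\qquad x^-=L^{-1}(L'x,0)
\]
of $\Cbb^n$. Both begin with $x$, and both have norm at most $K^2$. For $0\leq m<b$ we have $n'+m\leq n$. Hence $\|S^mx^+\|_2=1\leq\|S^mx^-\|_2$ and $\|S^mLx^-\|_2=s\leq\|S^mLx^+\|_2$. The commutator bound now gives
\begin{equation}\label{eq:shifts}
\|LS^mx^+\|_2\geq(s-K^3\sqrt\beta)\|S^mx^+\|_2,\qquad\|LS^mx^-\|_2\leq(s+K^3\sqrt\beta)\|S^mx^-\|_2.
\end{equation}

Let $y$ be $x^+$ or $x^-$. For $\vartheta\in\{2\pi j/b:0\leq j<b\}$, put $y^\vartheta=b^{-1}\sum_{m<b}e^{\iu\vartheta m}S^my$. For any matrix $A$,
\[
\sum_\vartheta\|Ay^\vartheta\|_2^2=\frac1b\sum_{m<b}\|AS^my\|_2^2.
\]
Regard $\mathsf y=(y^\vartheta)_\vartheta$ as a vector of $(\Cbb^n)^b$, on which $L$ acts componentwise. Then $\|\mathsf y\|_2\geq1$, and $\mathsf y$ satisfies the same inequality in \eqref{eq:shifts} as the vectors $S^my$.

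Set $y_k=0$ for $-n\leq k<0$, and expand $y_k=(2n)^{-1/2}\sum_{\theta\in\Theta_n}c_\theta e^{\iu\theta k}$ on $\inti{-n}{n-1}$. Then $\sum|c_\theta|^2\leq K^4$ and
\[
y^\vartheta_k=(2n)^{-1/2}\sum_{\theta\in\Theta_n}c_\theta D_b(\vartheta-\theta)e^{\iu\theta k}\qquad(0\leq k<n).
\]
Let $\tilde y^\vartheta$ be the part of this sum where $\mathrm{dist}(\vartheta-\theta,2\pi\Zbb)\leq2\pi R/b$. For large $n$, it has the form $y(\theta_0,\varphi)$ with $\theta_0\in\Theta_n$ and $\varphi\in\Ecal_\Omega$. So $\tilde{\mathsf y}=(\tilde y^\vartheta)_\vartheta$ satisfies $s_-\|\tilde{\mathsf y}\|_2\leq\|L\tilde{\mathsf y}\|_2\leq s_+\|\tilde{\mathsf y}\|_2$. By Parseval's identity,
\[
\|\mathsf y-\tilde{\mathsf y}\|_2^2\leq K^4\cdot2\sum_{j\geq R}\frac1{4j^2}\leq\frac{K^4}R.
\]
Since $s_\pm\leq K$ and $\|\mathsf y\|_2\geq1$, the ratio $\|L\mathsf y\|_2/\|\mathsf y\|_2$ lies within $2K^3/\sqrt R$ of $[s_-,s_+]$. The choice $y=x^+$ gives $s\leq s_++\eta$, and the choice $y=x^-$ gives $s\geq s_--\eta$.
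\end{proof}

We now attach a kernel to each frequency. Fix an integer $\nu\geq2$, assume that $n=\nu b$ with $b$ an integer, and let $I_\alpha=\inti{\alpha b}{(\alpha+1)b-1}$. Let $\Scal_\nu$ be the space of kernels that are constant on each square
\[
\Big[\frac\alpha\nu,\frac{\alpha+1}\nu\Big)\times\Big[\frac\beta\nu,\frac{\beta+1}\nu\Big),\qquad0\leq\alpha<\beta<\nu,
\]
and vanish elsewhere. For $\theta\in\Theta_n$, define $a_\theta\in\Scal_\nu$ by its values on these squares,
\[
a_\theta^{\alpha\beta}=\frac{\nu n}{\sqrt N}Z_\theta^{\alpha\beta},\qquad Z_\theta^{\alpha\beta}=\frac1b\sum_{j\in I_\alpha}\sum_{r\in I_\beta}g_{jr}e^{\iu\theta(j-r-1)}.
\]
Note that $\|a_\theta\|=n\|Z_\theta\|_2/\sqrt N$. Each single $a_\theta$ tends to $0$ in probability, but together they fill a ball.

\begin{lemma}\label{lem:kernels}
Assume \eqref{eq:critical}, with $n$ a multiple of $\nu$.
\begin{itemize}
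\item For every $\eta>0$, with high probability $\max_{\theta\in\Theta_n}\|a_\theta\|\leq(\tau+\eta)/\sqrt2$.
\item If $a\in\Scal_\nu$ and $\|a\|<\tau/\sqrt2$, then $\min_{\theta\in\Theta_n}\|a_\theta-a\|\to0$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
The families $(Z_\theta^{\alpha\beta})_\theta$ are centred Gaussian and are independent for different pairs $(\alpha,\beta)$. For a given pair,
\[
\big|\Ebb Z^{\alpha\beta}_\theta\overline{Z^{\alpha\beta}_{\theta'}}\big|=|D_b(\theta-\theta')|^2,\qquad\big|\Ebb Z^{\alpha\beta}_\theta Z^{\alpha\beta}_{\theta'}\big|=|D_b(\theta+\theta')|^2.
\]
Seen as a vector of $\Rbb^2$, the variable $Z_\theta^{\alpha\beta}$ therefore has a covariance matrix with eigenvalues $(1\pm|D_b(2\theta)|^2)/2$.

Fix $\varepsilon>0$. We have $|D_b(2\theta)|^2\leq\varepsilon$ for all but a bounded number of $\theta\in\Theta_n$. For the exceptional ones, $\Ebb\|a_\theta\|^2=O(n^2/N)\to0$. For the others, $\|Z_\theta\|_2^2$ is stochastically dominated by $\frac{1+\varepsilon}2\chi^2_{\nu(\nu-1)}$, so it exceeds $(1+\varepsilon)^2\log n$ with probability $o(1/n)$. As $n^2\log n/N\to\tau^2/2$, a union bound proves the first claim.

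The frequencies $2\pi j/b$ with $0<j<b/2$ belong to $\Theta_n$. By the covariance formulas, the corresponding $Z_\theta$ are independent, with density proportional to $e^{-\|z\|_2^2}$. Let $z_a$ be the vector with coordinates $\sqrt Na^{\alpha\beta}/(\nu n)$. Then $\|z_a\|_2^2=(c+o(1))\log n$, where $c=2\|a\|^2/\tau^2<1$. Each of these $Z_\theta$ lies within distance $1$ of $z_a$ with probability at least $n^{-c-o(1)}$. Their number has order $n$, so with high probability one of them does. For that frequency, $\|a_\theta-a\|\leq n/\sqrt N$.
\end{proof}

\begin{lemma}\label{lem:approx}
For every $\Omega$ there is a constant $C=C(\tau,\Omega)$ with the following property. Fix $\nu\geq2$ and assume \eqref{eq:critical}, with $n$ a multiple of $\nu$. With high probability, for all $\theta\in\Theta_n$ and $\varphi\in\Ecal_\Omega$,
\[
\Big|\,n^{-1/2}\|P_n^\top y(\theta,\varphi)\|_2-\|\Vcal_{a_\theta}\varphi\|\,\Big|\leq C\nu^{-1/2}\|\varphi\|.
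\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\tau$ and $\Omega$. By Lemma~\ref{lem:apriori}, we may condition on values of the $h_k$ for which $w_{jr}\to1$ uniformly. Let $\theta\in\Theta_n$ and $\omega=\pi l$ with $|l|\leq\Omega$. Put $z=e^{\iu(\theta+\omega/n)}$ and $m_k=z^{-k}p_k(z)$. By \eqref{eq:monic},
\begin{equation}\label{eq:scalar}
m_k=1-\frac1{\sqrt N}\sum_{j\leq r<k}g_{jr}e^{\iu\theta(j-r-1)}c_{jr},\qquad c_{jr}=w_{jr}e^{\iu\omega(j-r-1)/n}m_j.
\end{equation}
When $\opnorm{P_n}\leq K$, we have $\sum_{j<n}|m_j|^2=\|P_n^\top(z^j)_j\|_2^2\leq K^2n$. Apply \eqref{eq:Tropp} to the terms with $k\leq r<k'$, taking $d=1$ and $v=2K^2n(k'-k)/N$. With high probability, for all $\theta,\omega$ and $k<k'<n$,
\begin{equation}\label{eq:holder}
|m_{k'}-m_k|\leq C\sqrt{(k'-k)/n},\qquad\text{and in particular}\quad\max_{k<n}|m_k|\leq C.
\end{equation}

Next we freeze the coefficients. For $j\leq r$ with $j\in I_\alpha$ and $r\in I_\beta$, put
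\[
\tilde c_{jr}=e^{\iu\omega(\alpha-\beta)/\nu}m_{\alpha b}\,\mathbf 1_{\alpha<\beta}.
\]
This is $\Fcal_r$-measurable. Under \eqref{eq:holder} and for large $N$, we have $|c_{jr}-\tilde c_{jr}|\leq C\nu^{-1/2}$ if $\alpha<\beta$. There are at most $n^2/\nu$ pairs with $\alpha=\beta$, and for these $|c_{jr}|\leq C$. Hence $\sum|c_{jr}-\tilde c_{jr}|^2\leq Cn^2/\nu$. By \eqref{eq:Tropp} again, with high probability, replacing $c_{jr}$ by $\tilde c_{jr}$ changes \eqref{eq:scalar} by at most $C\nu^{-1/2}$, for all $\theta,\omega,k$. Taking $k=\beta_0b$ with $0\leq\beta_0<\nu$, we get
\[
m_{\beta_0b}=1-\frac1{\nu^2}\sum_{\alpha<\beta<\beta_0}a_\theta^{\alpha\beta}e^{\iu\omega(\alpha-\beta)/\nu}m_{\alpha b}+O(\nu^{-1/2}).
\]

By Lemma~\ref{lem:kernels} we may assume that $\|a_\theta\|\leq\tau$ for all $\theta$. The step function $m(t)=m_{\lfloor\nu t\rfloor b}$ on $[0,1)$ then satisfies
\[
m(t)=1-\int_0^t\!\!\int_0^ra_\theta(s,r)e^{\iu\omega(s-r)}m(s)\,ds\,dr+O(\nu^{-1/2}).
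\]
Indeed, the phase varies by $O(1/\nu)$ on each square, and the strip $\lfloor\nu t\rfloor/\nu\leq r\leq t$ contributes $O(\nu^{-1/2})$ by the Cauchy--Schwarz inequality. By \eqref{eq:volterra}, the function $e^{-\iu\omega t}\psi_{a_\theta}(t,\iu\omega)$ solves the same equation without the error term. Since $\iint|a_\theta|\leq\tau$, Gronwall's lemma and \eqref{eq:holder} give
\[
\big|e^{-\iu\theta k}p_k(z)-\psi_{a_\theta}(t,\iu\omega)\big|\leq C\nu^{-1/2}\qquad\text{for }k=\lfloor nt\rfloor,\quad0\leq t<1.
\]
Here $p_k(z)$ is the $k$-th coordinate of $P_n^\top y(\theta,e^{\iu\omega\,\cdot})$. We conclude by taking linear combinations over $\omega$ and using the equivalence of norms on $\Ecal_\Omega$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $W$ have i.i.d.\ centred Gaussian entries of variance $1/N$, and let $T=T_N$ satisfy $T\sqrt{\log N/N}\to\tau\in[0,\infty]$. Then the optimal constants in \eqref{eq:quenched} satisfy
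\[
\lambda_{\min}(G_{T,N})\longrightarrow\Lambda_{\min}(\tau)\qquad\text{and}\qquad\lambda_{\max}(G_{T,N})\longrightarrow\Lambda_{\max}(\tau)
\]
in probability as $N\to\infty$.
\end{theorem}

\begin{proof}
The case $\tau=0$ follows from Theorem~\ref{thm:sub} with $\delta=1/N$. The case $\tau=\infty$ follows from the finite case, by monotonicity and Proposition~\ref{prop:profiles}. Let then $0<\tau<\infty$.

We use two facts for $n$ as in \eqref{eq:critical}. By \eqref{eq:factor} and Lemma~\ref{lem:apriori}, the extreme eigenvalues of $G_{n-1,N}$ are the inverse squares of the extreme singular values of $P_n^\top$, up to factors tending to $1$ in probability. Also, for fixed $\Omega$, convergence of Riemann sums gives $n^{-1/2}\|y(\theta,\varphi)\|_2/\|\varphi\|\to1$, uniformly in $\theta$ and in $\varphi\in\Ecal_\Omega\setminus\{0\}$.

\noindent\textbf{Step 1: the limits are not exceeded.} Fix $\eta\in(0,1)$ and put $\tau'=\tau/(1-\eta)$. Take $K=K(\tau')$ from Lemma~\ref{lem:apriori}, then $\Omega$ from Lemma~\ref{lem:local}, and then $\nu$ such that $C(\tau',\Omega)\nu^{-1/2}\leq\eta$. Let $n$ be the least multiple of $\nu$ with $(1-\eta)n\geq T+1$. It satisfies \eqref{eq:critical} with limit $\tau'$. By Lemmas~\ref{lem:kernels} and~\ref{lem:approx}, with high probability the numbers $s_\pm$ attached to $L=P_n^\top$ satisfy
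\[
s_-\geq\Lambda_{\max}(\tau'+\eta)^{-1/2}-2\eta,\qquad s_+\leq\Lambda_{\min}(\tau'+\eta)^{-1/2}+2\eta.
\]
By Lemma~\ref{lem:local}, the singular values of the leading block $P_{T+1}^\top$ lie in $[s_--\eta,s_++\eta]$. The profiles are continuous and $\eta$ is arbitrary. Hence, for every $\varepsilon>0$, the spectrum of $G_{T,N}$ lies in $[\Lambda_{\min}(\tau)-\varepsilon,\Lambda_{\max}(\tau)+\varepsilon]$ with high probability.

\noindent\textbf{Step 2: the limits are reached.} Fix $\eta>0$, and let $s$ be either $\Lambda_{\min}(\tau)^{-1/2}$ or $\Lambda_{\max}(\tau)^{-1/2}$. By Lemma~\ref{lem:energy} and density, there are $\Omega$, a unit vector $\varphi\in\Ecal_\Omega$ and a kernel $a$ such that
\[
\|a\|<\tau/\sqrt2\qquad\text{and}\qquad\big|\|\Vcal_a\varphi\|-s\big|<\eta.
\]
The orthogonal projection of $a$ on $\Scal_\nu$ tends to $a$ as $\nu\to\infty$. We may therefore assume that $a\in\Scal_\nu$, with $C(\tau,\Omega)\nu^{-1/2}\leq\eta$. Let $n$ be the largest multiple of $\nu$ not exceeding $T+1$. By Lemmas~\ref{lem:kernels} and~\ref{lem:energy}, with high probability some $\theta\in\Theta_n$ satisfies $\opnorm{\Vcal_{a_\theta}-\Vcal_a}\leq\eta$. Lemma~\ref{lem:approx} holds for all frequencies at once, so for $y=y(\theta,\varphi)$,
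\[
\Big|\frac{\|P_n^\top y\|_2}{\|y\|_2}-s\Big|\leq4\eta.
\]
It follows that, for every $\varepsilon>0$, with high probability $\lambda_{\min}(G_{n-1,N})\leq\Lambda_{\min}(\tau)+\varepsilon$ for a suitable $n\leq T+1$, and likewise $\lambda_{\max}(G_{n-1,N})\geq\Lambda_{\max}(\tau)-\varepsilon$. Monotonicity transfers both inequalities to $G_{T,N}$.
\end{proof}

One might hope to delay the transition by letting $\rho$ depend on $N$ and $T$. This is not possible.

\begin{corollary}\label{cor:scaling}
Let $\rho=\rho_N>0$ and $T=T_N$ be arbitrary. Put $\tau_N=T\sqrt{\log N/N}$ and $\kappa=\lambda_{\max}(G_{T,N})/\lambda_{\min}(G_{T,N})$. As $N\to\infty$:
\begin{itemize}
\item $\kappa\to1$ in probability if and only if $\tau_N\to0$ and $T\log\rho\to0$;
\item $\kappa$ is bounded in probability if and only if $\tau_N$ and $T\log\rho$ are bounded;
\item if $\tau_N\to\infty$, then $\kappa\to\infty$ in probability, whatever the choice of $\rho$.
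\end{itemize}
\end{corollary}

\begin{proof}
Let $G'$, $\kappa'$ and $d_T'$ refer to the matrix $W/\rho$, and put $\Gamma=e^{2T|\log\rho|}$. We have $G_{T,N}=DG'D$ with $D=\diag(1,\rho,\ldots,\rho^T)$. Hence $\kappa'/\Gamma\leq\kappa\leq\Gamma\kappa'$.

Suppose that $\tau_N$ is bounded. Then $d_T'\to1$ in probability, as in Lemma~\ref{lem:apriori}. The triangular matrix $Q$ has $1$ and $(\rho^Td_T')^{-1}$ among its eigenvalues, and these lie between its extreme singular values. Thus $\kappa\geq(1-o(1))\Gamma$. Multiplying this by $\kappa\geq\kappa'/\Gamma$, we obtain
\[
(1-o(1))\max\big(\Gamma,\sqrt{\kappa'}\big)\leq\kappa\leq\Gamma\kappa',
\]
where $o(1)$ tends to $0$ in probability. Since $\kappa$ is non-decreasing in $T$, Theorem~\ref{thm:main} and Proposition~\ref{prop:profiles} give the third claim. The first two then follow from the same display, along subsequences on which $\tau_N$ converges in $[0,\infty]$.
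\end{proof}

\section{Expected distance distortion}\label{sec:expected}

\subsection{The joint limit}
The scale $\sqrt N$ is known for the norms of individual powers \cite{Bar,Seleznova}. We show that it also governs the whole spectrum of $B_{T,N}$.

\begin{proposition}\label{prop:expected}
Let $\rho=1$. There is an absolute constant $C$ such that $\opnorm{B_{T,N}/N-\Id}\leq CT^2/N$ whenever $T^2\leq N/8$. Moreover, $\lambda_{\max}(B_{T,N})\geq N+\frac23\lfloor T/2\rfloor^2$ for all $T$ and $N$. In particular, $\opnorm{B_{T,N}/N-\Id}\to0$ if and only if $T=o(\sqrt N)$.
\end{proposition}

\begin{proof}
Let $T^2\leq N/8$. Matrix inversion is operator convex, so $\Ebb G_{T,N}\succeq(\Ebb G_{T,N}^{-1})^{-1}$. Theorem~\ref{thm:inverse} then gives
\[
\lambda_{\min}(B_{T,N})/N\geq1/e_T\geq1-T(T+2)/N.
\]

For the largest eigenvalue we bound the row sums of $\Ebb G_{T,N}$. By \eqref{eq:GS}, the entry $G_{T,N}(k,l)$ is a sum over pairs of walks with $k$ and $l$ steps that start at $0$ and have a common endpoint. A step is either a rise $m\to m+1$, of weight $h_m$, or a fall $m\to j\leq m$, of weight $g_{jm}/\sqrt N$ and \emph{depth} $m-j+1$. By Wick's formula, the expectation is a sum of non-negative terms, one for each pair of walks together with a pairing of identical falls.

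Fix $k$, let $l$ vary, and count the terms with $s$ pairs of falls. The pairs can be labelled in $s!$ ways. There are at most $T^s$ choices for their starting points. The depths along each walk add up to at most $T$, so the same is true of the $s$ depths of the pairs, which leaves at most $T^s/s!$ choices for them. There are $(2s+1)!/2^s$ ways to arrange the labels along the two walks. These data and $k$ determine both walks. So there are at most $(2s+1)\binom{2s}s(T^2/2)^s$ terms.

In such a term, $h_m$ appears $n_m\leq2s+2$ times, and $\sum_mn_m\leq2T$. Since $\Ebb h_m^{p}\leq(\Ebb h_m^{2p})^{1/2}\leq e^{p^2/(2N)}$ for integers $p\geq0$, the term is at most $N^{-s}e^{2(s+1)T/N}$. Using $\sum_s(2s+1)\binom{2s}sx^s=(1-4x)^{-3/2}$, we conclude that
\[
\lambda_{\max}(B_{T,N})/N\leq e^{2T/N}\big(1-2e^{2T/N}T^2/N\big)^{-3/2}\leq1+CT^2/N.
\]

For the lower bound, expand $B_{T,N}(k,k+2c)$ by Wick's formula in the entries of $W$. A pairing that leaves $m$ free summation indices contributes $N^{m-k-c}$. For $c=0$, pairing the two products factor by factor gives $B_{T,N}(k,k)\geq N$. Let $c\geq1$ and $0\leq j\leq k$. In the longer product, pair the factors $j+1,\ldots,j+c$ in order with the next $c$ factors, and pair the remaining ones in order with those of the shorter product. This leaves $k+c$ free indices, so $B_{T,N}(k,k+2c)\geq k+1$. Testing against the indicator of the even indices gives $\lambda_{\max}(B_{T,N})\geq N+m(2m+1)/3$ with $m=\lfloor T/2\rfloor$.
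\end{proof}

\begin{remark}
Let $\rho=1$ and $\sqrt{N/\log N}\ll T\ll\sqrt N$. The two sides of \eqref{eq:Boutaib} are then asymptotically equal, while a typical reservoir has unbounded distortion. The offending inputs depend on $W$. Indeed, let $x$ be a fixed unit vector and $X=x^\top G_{T,N}\,x$. Since $1/X\leq x^\top G_{T,N}^{-1}x$, Theorem~\ref{thm:inverse} and Proposition~\ref{prop:expected} give $\Ebb(X+1/X-2)=O(T^2/N)$. So $X\to1$ in probability.
\end{remark}

\subsection{Very long time series}
We end with the collapse conjectured in \cite[Section~5]{Boutaib}.

\begin{proposition}\label{prop:collapse}
Fix $N\geq1$ and $\sigma>0$. As $T\to\infty$,
\[
r_{T,N}=1-\frac{1+o(1)}{2\sigma^2T}.
\]
\end{proposition}

\begin{proof}
Write $W=RU$, where $R$ is the Frobenius norm of $W$. The matrix $U$ is uniform on the Frobenius unit sphere and is independent of $R$. Put $b_l=\Ebb\|W^lu\|_2^2$ and $c_l=\Ebb\|U^lu\|_2^2$. The moments of the $\chi^2$ law give
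\[
b_{l+1}/b_l=\sigma^2(N^2+2l)\,c_{l+1}/c_l.
\]
Clearly $c_{l+1}\leq c_l$. We claim that $c_{l+1}/c_l\to1$.

By the equality case of Schur's inequality, the matrices on the sphere with spectral radius $1$ are those of the form $\pm vv^\top$. Fix $\varepsilon\in(0,1/2)$. On an open neighbourhood of this set, $U$ has a simple real eigenvalue $x$ with $|x|\geq1-\varepsilon$, whose spectral projection $\mathsf P$ satisfies $\opnorm{U-x\mathsf P}\leq1/2$. There, $\opnorm{U^l-x^l\mathsf P}\leq2^{-l}$ for $l\geq1$. On the compact complement, the powers of $U$ decay exponentially and uniformly. Hence there are $C$ and $\varrho<1$ such that, on the whole sphere,
\[
(1-\varepsilon)\|U^lu\|_2\leq\|U^{l+1}u\|_2+C\varrho^l.
\]
This gives $(1-\varepsilon)\sqrt{c_l}\leq\sqrt{c_{l+1}}+C\varrho^l$. Near $uu^\top/N$ we also have $\|\mathsf Pu\|_2\geq\|u\|_2/2$, so $\liminf c_l^{1/(2l)}\geq1-\varepsilon$. As $\varepsilon$ is arbitrary, $c_l$ decays more slowly than any exponential, and the claim follows.

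Thus $b_{T-1}/b_T=(1+o(1))/(2\sigma^2T)$ and $\sum_{l\leq T-2}b_l=O(b_T/T^2)$. Since $W$ and $-W$ have the same law, $B_{T,N}$ is the direct sum of its even and odd blocks. Its largest eigenvalue is at least $b_T$ and at most the larger of the traces of these blocks. Hence $\lambda_{\max}(B_{T,N})=b_T(1+O(T^{-2}))$. Dividing by $\tr(B_{T,N})=\sum_{l\leq T}b_l$ finishes the proof.
\end{proof}

\section{Concluding remarks and open problems}\label{sec:open}

With the classical scaling, a Gaussian linear reservoir has three horizons. It preserves all distances at once up to $\sqrt{N/\log N}$, and it preserves them in expectation up to $\sqrt N$. Its worst-case separation stays above a power of $1/N$ up to $\sqrt{N\log N}$. The first transition is caused by a few exceptional frequencies, which change from one draw to the next, and this is why the generalised matrix of moments does not detect it.

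Several questions remain open. We have no closed form for the two profiles, and we prove no rate of convergence in Theorem~\ref{thm:main}. Their large-$\tau$ asymptotics are obtained after the limit $N\to\infty$, so they do not give the growth of the distortion along every sequence with $T\sqrt{\log N/N}\to\infty$. Our proofs use Gaussian invariance through Lemma~\ref{lem:arnoldi}, and we do not know which other entry distributions lead to the same profiles. Finally, multi-dimensional inputs and non-linear reservoirs are not covered.

\end{document}
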